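# Minimax Bounds for Replicable Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castro and Nowak showed that active learning of boundary fragments achieves excess risk $(\log n/n)^{\kappa/(2\kappa+\rho-2)}$, where $\kappa$ is the noise exponent and $\rho$ the complexity of the boundary. We ask whether this guarantee can be strengthened so that the learner is *replicable*, meaning that two runs with the same seed and independent labels return the same classifier. We work with uniform features, a two-sided noise condition, known parameters, and a fixed replication probability required over the model class. We determine the minimax rate, up to constant factors, for every $\kappa\ge1$. For $\kappa<3/2$ it is exactly the rate above, including the logarithm. At $\kappa=3/2$ the logarithm is squared. For larger $\kappa$ the exponent deteriorates, with a second transition at $\kappa=2$. We also determine the replicable rates of passive learning, apart from a logarithmic gap at $\kappa=3/2$. With i.i.d. samples replicability costs a polynomial factor for every $\kappa$, and for $\kappa<3/2$ a non-adaptive design shared by the runs is polynomially better than i.i.d. sampling.

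**Index Terms.** Active learning, minimax lower bounds, replicability, boundary fragments.

## I. Introduction

An active learner uses the labels it has seen to decide where to sample next. Early label noise therefore affects the rest of the experiment. Suppose two laboratories run the same program, with the same random seed, and consult the same noisy expert. They will soon be asking different questions. Can they still arrive at the same classifier, and how many extra labels does this take? Impagliazzo, Lei, Pitassi and Sorrell [1] formalized this requirement, now called replicability.

We study the question in the setting of Castro and Nowak [2]. The Bayes boundary is the graph of an $\alpha$-Hölder function of $d-1$ variables, and $\rho=(d-1)/\alpha$. At distance $u$ from the boundary the labels have a bias of order $u^{\kappa-1}$. Up to a logarithmic factor, the minimax excess risk under active sampling is $n^{-\kappa/(2\kappa+\rho-2)}$, against $n^{-\kappa/(2\kappa+\rho-1)}$ under passive sampling [2], [3]. Later work treated more general noise [4] and unknown parameters [5].

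The question is closely tied to one step in [2]. The algorithm there uses the Burnashev–Zigangirov search [6] to find the bin of a grid that contains the boundary. For $\kappa>1$ this is hard when the boundary passes very close to a grid point. The difficulty is avoided in [2] by voting among three shifted grids, and is regarded as a matter of analysis only. A replicable learner, however, must resolve all close cases in the same way in both runs. We show that the resulting cost is unavoidable, whether or not the learner uses a grid.

Replicability is best understood for finite problems. The sample size needed for agnostic learning is nearly quadratic in the logarithm of the class size [7]. Hopkins et al. [8] connect the problem of deciding the biases of $N$ coins to isoperimetric tilings, and obtain a quadratic dependence on $N$ up to logarithms. For realizable learning, Larsen et al. [9] exhibit a class with exponent $3/2$, and Zhang [10] obtains exponent $2$ when the marginal is unknown. Bandit problems are treated in [11]. The closest work on active learning is that of Hira, Kau and Sorrell [12]. They give upper bounds for finite classes, which involve the disagreement coefficient and are quadratic in the logarithm of the class size. We are not aware of earlier minimax rates for replicable learning of smooth boundaries, under active or passive sampling.

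Our results are easiest to read as label complexities. An excess risk of order $t^\kappa$ corresponds to locating the boundary to precision $t$, which involves $N=t^{-\rho}$ degrees of freedom. In the model of Section II, the number of labels that is necessary and sufficient for a replicable learner is of order $t^{-(2\kappa-2)}$ times the following.

| Noise exponent | Active | Fixed design | I.i.d. design |
|---|---|---|---|
| $\kappa=1$ | $N\log N$ | $t^{-1}N\log N$ | $t^{-1}N^{1+\frac{1+\rho}{2+\rho}}$ |
| $1<\kappa<3/2$ | $N\log N$ | $t^{-1}N^{2\kappa-1}$ | $t^{-1}N^{1+\frac{2\kappa+\rho-1}{2+\rho}}$ |
| $\kappa=3/2$ | $N\log^2N$ | $t^{-1}N^2$, within $\log N$ | $t^{-1}N^2$, within $\log N$ |
| $3/2<\kappa\le2$ | $N^{2\kappa-2}$ | $t^{-1}N^2$ | $t^{-1}N^2$ |
| $\kappa>2$ | $N^2$ | $t^{-1}N^2$ | $t^{-1}N^2$ |

Without replicability, the lower bounds of [2] correspond to $N$ in the active column and $t^{-1}N$ in the other two. The entries $N^2$ are what [7], [8] would lead one to expect. The main contribution is the rest of the table. In particular, for $1<\kappa\le3/2$, active sampling is the only one of the three schemes for which replicability costs less than a polynomial factor.

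Section II sets up the problem. Section III treats a single line and explains the value $3/2$. Sections IV and V give the bounds for active and passive sampling, and Section VI contains final remarks. The longer proofs are in the Appendices.

## II. Problem Formulation

Fix $d\ge2$, $\alpha\ge1$, $L>0$, $\kappa\ge1$ and $0<c<C$ with $c<1/2$. Put
$$D=d-1,\qquad \rho=D/\alpha,\qquad s=2\kappa-2,\qquad \sigma=\min(s,2).$$
Write $x=(\tilde x,x_d)\in[0,1]^D\times[0,1]$. Let $\Sigma(L,\alpha)$ consist of the functions on $[0,1]^D$ that have $\lceil\alpha\rceil-1$ continuous derivatives and whose Taylor polynomial of that degree at any $\tilde x$ has error at most $L\|\tilde z-\tilde x\|^\alpha$ at any $\tilde z$.

The class BF consists of the distributions of $(X,Y)\in[0,1]^d\times\{0,1\}$ with the following properties. The feature $X$ is uniform. With $\eta(x)=\Pr(Y=1\mid X=x)$, the Bayes set $G^*=\{\eta\ge1/2\}$ is the epigraph of a function $g^*\in\Sigma(L,\alpha)$ with values in $[0,1]$. Finally, for all $x$,
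$$c\,|x_d-g^*(\tilde x)|^{\kappa-1}\le|\eta(x)-1/2|\le C\,|x_d-g^*(\tilde x)|^{\kappa-1},\tag{1}$$
where $0^0=1$. This is the class of [2], with the boundary kept in the cube and the lower envelope imposed everywhere.

We also fix $\zeta\in(0,1)$. Constants, including those hidden in $\lesssim$ and $\asymp$, depend only on the fixed parameters. The constant $K$ may change between occurrences.

The excess risk of a set $G$ is $\mathcal E(G)=\int_{G\Delta G^*}|2\eta-1|$. Let $d_\Delta$ denote the volume of the symmetric difference. From (1),
$$\mathcal E(G)\gtrsim d_\Delta(G,G^*)^\kappa,\qquad \mathcal E(\operatorname{epi}g)\lesssim\|g-g^*\|_\kappa^\kappa .\tag{2}$$
For the first inequality, note that at least half of $G\Delta G^*$ lies at vertical distance at least $d_\Delta(G,G^*)/4$ from the boundary.

A learner has a random seed $U$, observes at most $n$ pairs $(X_i,Y_i)$, and returns a set $\widehat G_n$ determined by the seed and the data. Given the seed, the past and $X_i$, the label $Y_i$ is Bernoulli with mean $\eta(X_i)$. We consider three sampling schemes.

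- **Active sampling.** $X_i$ is a function of $U$ and the earlier labels.
- **Fixed design.** $X_i$ is a function of $U$ alone.
- **I.i.d. design.** The $X_i$ are i.i.d. uniform, independent of $U$, and drawn afresh in each run.

**Definition 1.** A learner is *$\zeta$-replicable on* BF if, for every distribution in BF, two runs that share $U$ and are otherwise independent return the same set with probability at least $1-\zeta$. Sets that differ by a null set are identified.

Let $\mathcal R_n^{\rm act}$, $\mathcal R_n^{\rm fix}$ and $\mathcal R_n^{\rm iid}$ denote $\inf\sup_{\rm BF}\mathbb E\,\mathcal E(\widehat G_n)$, where the infimum is over such learners under the respective scheme. Moving i.i.d. features into the seed cannot decrease the probability of agreement, by Jensen's inequality. Hence
$$\mathcal R_n^{\rm act}\le\mathcal R_n^{\rm fix}\le\mathcal R_n^{\rm iid}.\tag{3}$$

All proofs bound the number of labels needed for an excess risk of order $t^\kappa$. The admissible values of $t$ have consecutive ratios tending to one, so the stated rates follow by solving for $t$.

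## III. Replicable Rounding on One Line

Restrict $\eta$ to a vertical line, and let $g\in[0,1]$ be the height of the boundary on it. Extend $\eta$ by $0$ below $0$ and by $1$ above $1$, where labels can be simulated. Let $1/t$ be an integer and put $\gamma=ct^{\kappa-1}$.

We use the following result [2, Proposition 2 and (8); (5) for $\kappa=1$]. For $k$ divisible by three, $k$ actively chosen labels yield an estimate $\tilde g$ with
$$\Pr(|\tilde g-g|>t)\le\frac2t\exp\Big(-\frac k3c^2(t/6)^{s}\Big).\tag{4}$$

To make the estimate replicable we round it, using the random offsets and random thresholds of [1]. Draw $\nu$ uniformly from $[0,1)$ and let $\mathcal G=4t(\nu+\mathbb Z)$. Set $V=0$ if $\kappa\le2$, and otherwise draw $V$ independently and uniformly from $(-\gamma,\gamma)$. The point
$$y^*=\min\{y\in\mathcal G:\eta(y)\ge1/2+V\}$$
depends only on $\eta$ and $(\nu,V)$.

Let $\bar y$ be the unique point of $\mathcal G$ in $[\tilde g-2t,\tilde g+2t)$, and let $W=\eta(\bar y)-1/2-V$. Suppose $|\tilde g-g|\le t$. Then $\eta\le1/2-\gamma$ at all lower grid points, and $\eta\ge1/2+\gamma$ at all higher ones. So $y^*=\bar y$ if $W\ge0$, and $y^*=\bar y+4t$ otherwise.

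We find the sign of $W$ sequentially, as is done for a coin in [8]. Fix an integer $I\ge1$ and let $\Delta_i=\gamma2^{-i\sigma/2}$. At stage $i=0,\dots,I$, take $\lceil5\Delta_i^{-2}(I-i+1)\rceil$ fresh labels at $\bar y$ and form the empirical version $\widehat W$ of $W$. If $|\widehat W|\ge\Delta_i/2$, stop and return the candidate $\hat y\in\{\bar y,\bar y+4t\}$ indicated by its sign. If no stage stops, return $\hat y=\bar y$.

**Proposition 1.** *If $\tilde g$ is independent of $(\nu,V)$, then $\Pr(\hat y\ne y^*,\ |\tilde g-g|\le t)\le2^{2-I}$. The expected number of labels used by the test is at most*
$$K\,t^{-s}\sum_{i=0}^I2^{i(\sigma-1)}(I-i+1).\tag{5}$$

*Proof.* For $0<u\le1$ we have $\Pr(|W|<\gamma u^{\sigma/2})\le u$. Indeed, if $\kappa\le2$ this event forces $|\bar y-g|<ut$, and given $\tilde g$ the point $\bar y$ is uniform on an interval of length $4t$. If $\kappa>2$, the event confines $V$ to an interval of length $2\gamma u$. So the first index $l$ with $|W|\ge\Delta_l$ satisfies $\Pr(l>i)\le2^{-i}$.

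Call stage $i$ bad if $|\widehat W-W|\ge\Delta_i/2$. By Hoeffding's inequality this has conditional probability at most $4^{-(I-i+1)}\le1/4$. A stage that is not bad never returns the wrong sign, and it stops if $i\ge l$. The probability that the test has not stopped by the end of stage $i$ is therefore at most
$$2^{-i}+\sum_{l'=0}^i2^{1-l'}4^{-(i-l'+1)}\le2^{1-i}.$$
So stage $i$ is reached with probability at most $2^{2-i}$, which gives (5). The probability of a wrong or missing decision is at most $2^{1-I}+\sum_{i\le I}2^{2-i}4^{-(I-i+1)}\le2^{2-I}$. ∎

The sum in (5) explains the transition at $\kappa=3/2$. A grid point falls within $ut$ of the boundary with probability of order $u$, and it then costs $u^{-s}$ times the usual number of labels. The integral $\int_0^1u^{-s}du$ is finite exactly when $\kappa<3/2$.

## IV. Active Learning of Boundary Fragments

Define
$$\Phi(N)=\begin{cases}N\log N,&\kappa<3/2,\\ N\log^2N,&\kappa=3/2,\\ N^\sigma,&\kappa>3/2,\end{cases}\qquad
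r_n^{\rm act}=\begin{cases}(\log n/n)^{\frac{\kappa}{2\kappa+\rho-2}},&1\le\kappa<3/2,\\ (\log^2n/n)^{\frac{\kappa}{2\kappa+\rho-2}},&\kappa=3/2,\\ n^{-\frac{\kappa}{(2\kappa-2)(1+\rho)}},&3/2<\kappa\le2,\\ n^{-\frac{\kappa}{2\kappa+2\rho-2}},&\kappa>2.\end{cases}$$
If $n\asymp t^{-s}\Phi(t^{-\rho})$, then $t^\kappa\asymp r_n^{\rm act}$.

### A. Minimax Lower Bounds

**Theorem 1.** *For every fixed $\zeta\in(0,1)$ and all large $n$, $\ \mathcal R_n^{\rm act}\gtrsim r_n^{\rm act}$.*

The proof is in Appendices A and B. A learner may round all $N$ degrees of freedom jointly, and may spend its labels on whichever ones turn out to be delicate. We therefore perturb the true boundary *after* the run, pushing it at random away from the learner's output. A volume comparison shows that a second run on the perturbed boundary rarely repeats that output. So the first run must have gathered enough evidence to detect the perturbation. Many tiny moves give the polynomial bounds, and a few large moves give the logarithms.

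### B. Upper Bounds

**Theorem 2.** *For every fixed $\zeta\in(0,1)$ and all large $n$, $\ \mathcal R_n^{\rm act}\lesssim r_n^{\rm act}$.*

*Proof.* We use the piecewise polynomial interpolation of [2, Section IV-B, Lemma 3 and (21)]. It takes values $\hat y_j$ at $N\asymp t^{-\rho}$ regularly spaced points $\tilde x_j$ and returns $\hat g$ with
$$\|\hat g-g^*\|_\infty\lesssim t+\max_j|\hat y_j-g^*(\tilde x_j)|.\tag{6}$$

First apply (4) on each of the $N$ lines, with $k\asymp t^{-s}\log N$ large enough that all estimates are within $t$ except with probability $t^\kappa$. Then run the test of Section III on each line, with $I=\lceil\log_2(16N/\zeta)\rceil$ and with $(\nu,V)$ taken from an unused part of the seed. By (5), the expected total cost is at most $Kt^{-s}\Phi(N)$. Interrupt the tests if they reach $8/\zeta$ times this bound, and use $\bar y$ on the unfinished lines. Return $\operatorname{epi}\hat g$.

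The learner always uses $O(t^{-s}\Phi(N))$ labels. If the first step succeeds, every $\hat y_j$ is within $7t$ of the boundary, whatever the tests do. By (2) and (6), the expected excess risk is $O(t^\kappa)$.

Except with probability $t^\kappa+\zeta/4+\zeta/8\le\zeta/2$, a run returns the interpolant of the points $y_j^*$. These depend only on the distribution and the seed, so two runs agree with probability at least $1-\zeta$. ∎

Thus the guarantee of [2, Theorem 4] can be made replicable if and only if $\kappa<3/2$, and in that range no replicable learner improves its order. When $\kappa\ge2$ and $\rho>1$, replicable active learning is slower even than ordinary passive learning.

## V. Passive Learning of Boundary Fragments

Define
$$r_n^{\rm fix}=\begin{cases}(\log n/n)^{\frac1{1+\rho}},&\kappa=1,\\ n^{-\frac{\kappa}{(2\kappa-1)(1+\rho)}},&1<\kappa<3/2,\\ n^{-\frac{\kappa}{2\kappa+2\rho-1}},&\kappa\ge3/2,\end{cases}\qquad
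r_n^{\rm iid}=\begin{cases}n^{-\frac{\kappa}{2\kappa+\rho-1}\cdot\frac{2+\rho}{2+2\rho}},&1\le\kappa<3/2,\\ n^{-\frac{\kappa}{2\kappa+2\rho-1}},&\kappa\ge3/2.\end{cases}$$

### A. Minimax Lower Bounds

**Theorem 3.** *Fix $\zeta\in(0,1)$ and let $n$ be large. If $\kappa\ne3/2$, then $\mathcal R_n^{\rm fix}\gtrsim r_n^{\rm fix}$ and $\mathcal R_n^{\rm iid}\gtrsim r_n^{\rm iid}$. If $\kappa=3/2$, both risks are at least a constant times $(n\log n)^{-3/(4+4\rho)}$.*

The proof is in Appendix C. For i.i.d. samples and $\kappa<3/2$ it uses boundaries with two scales. The learner must estimate the coarse scale. The fine scale is too small to be detected, and it blurs the coarse one. This is the source of the factor $(2+\rho)/(2+2\rho)$.

### B. Upper Bounds

**Theorem 4.** *For every fixed $\zeta\in(0,1)$, every $\kappa\ge1$ and all large $n$, $\ \mathcal R_n^{\rm fix}\lesssim r_n^{\rm fix}$ and $\mathcal R_n^{\rm iid}\lesssim r_n^{\rm iid}$.*

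The proof is in Appendix D. For $\kappa<3/2$, the fixed design puts all its samples on the randomly shifted grids of Section III. An i.i.d. learner cannot do this. It averages many local estimates, which reduces their variance, and then rounds all the averages jointly. The averaging need not reduce the bias, because both runs have the same bias. Averaging local boundary estimates is also a familiar tool for estimating areas [13].

Without replicability, the uniform i.i.d. design is an optimal passive design [2]. Theorems 3 and 4 show that for replicable learners with $\kappa<3/2$ it is polynomially suboptimal.

## VI. Final Remarks

We have determined the replicable minimax rate of active learning on BF for all $\kappa\ge1$. It is asked in [2] whether the logarithm in the upper bound there is necessary. Theorem 1 shows that it is necessary for replicable learners. It makes no such claim for unrestricted learners.

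The definition in [1] requires replication under every distribution. Our lower bounds apply to such learners a fortiori. The upper bounds extend to them if the risk is controlled with a fixed probability rather than in expectation, by the heavy-hitter device of [1]. Run a $\zeta'$-replicable learner $k$ times with one seed. Return the most frequent output if its frequency exceeds a shared threshold uniform on $[0.6,0.8]$, and return $\emptyset$ otherwise. For $k$ depending only on $\epsilon$, all frequencies are within $\epsilon$ of their conditional probabilities, except with probability $\epsilon$. The new learner is therefore $O(\epsilon)$-replicable under every distribution. On BF it returns the output of the first run, except with probability $O(\zeta'+\epsilon)$.

The logarithmic gap for passive learning at $\kappa=3/2$ remains open. We have not studied the dependence on $\zeta$ as $\zeta\to0$, or adaptation to unknown $\alpha$ and $\kappa$. The rounding step of our i.i.d. learner is not computationally efficient.

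## Appendix A: A Perturbation Lemma

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the standard facts that $\mathrm{TV}^2\le H^2\le\mathrm{KL}\le\chi^2$ and that $H^2$ is subadditive over products.

Consider an experiment with parameter $\theta\in[0,1]^N$, seed $U$ and data $T$, and let $P_\theta$ be the law of $(U,T)$. Assume that, given $U$, the data have a density of the form $\prod_{j=1}^N\ell_j(\theta_j)$ with respect to a $\sigma$-finite measure not depending on $\theta$. The functions $\ell_j$ depend on $(U,T)$. A procedure returns $O=O(U,T)$, from which an estimate $\hat\theta(O)\in\mathbb R^N$ is computed. Let $e_j$ be the $j$th unit vector.

**Lemma 1.** *Let $0<a\le1$, $\beta=2\log(6/a)$ and $\epsilon_0=(a/72)^2$. Suppose that for every $\theta$:*

*(i) two runs sharing $U$ have the same output with probability at least $a$;*

*(ii) $\mathbb E_\theta\|\hat\theta-\theta\|_1\le\epsilon_0N$.*

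*Then the following hold for all $N\ge N_0(a)$.*

*(a) For $m=2\lfloor N/(2\beta)\rfloor$,*
$$\sum_j\int_{\{\theta_j\le1-1/m\}}H^2(P_\theta,P_{\theta+e_j/m})\,d\theta\ge a^2/20 .$$

*(b) Let $\theta$ be uniform. Let $F_{j,m}$ be the event that $\ell_j(\theta_j)>N^{1/4}\ell_j(x)$ for some $x\in\{\theta_j\pm1/m\}\cap[0,1]$. For every even $m$ with $2\le m\le N^{1/16}$,*
$$\sum_j\Pr(F_{j,m})\ge\frac{a^2N}{4\beta m}.$$

The lower bounds of [8], [9] rest on the expansion of the set of parameters that lead to a given output. We follow that principle, with a perturbation that depends on the output. The case $m=2$ of (b) is akin to the $N\log N$ lower bounds for computation with noisy queries [14], [15].

*Proof.* **The perturbation.** Let $\theta$ be uniform, let $\tau=\beta/N$, and let $m$ be even with $\tau m\le1$. The *guessed half* of coordinate $j$ is $[0,1/2)$ if $\hat\theta_j<1/2$, and $[1/2,1]$ otherwise. Divide $[0,1]$ into $m$ equal bins, numbered $1,\dots,m$ starting from the endpoint in the guessed half.

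Given $(U,T,\theta)$, form $\theta'$ independently across coordinates. If $\theta_j$ is in bin $i$, move it by $1/m$ into bin $i+1$ with probability $\tau\min(i,m-i)$, and otherwise leave it in place. Each move has probability at most $\bar p=\tau m/2$.

For a fixed guess, this kernel maps the uniform density to the density whose value on bin $i$ is
$$1-\tau\min(i,m-i)+\tau\min(i-1,m-i+1).$$
This equals $1-\tau$ on the guessed half and $1+\tau$ on the other half.

**A volume comparison.** Let $q(o\mid\theta)=P_\theta(O=o\mid U)$. Since the experiment is dominated, for each $U$ only countably many $o$ have $q(o\mid\theta)>0$ for some $\theta$. By (i), $\mathbb E\,q(O\mid\theta)\ge a$.

Let $\mathcal A(o)$ be the set of parameters with at most $N/4$ coordinates outside the halves guessed by $o$. Given $U$, the measure $\Pr(O=o,\theta\in\cdot)$ is bounded by Lebesgue measure. So on $\mathcal A(o)$ the measure $\Pr(O=o,\theta'\in\cdot)$ has density at most $(1-\tau)^{3N/4}(1+\tau)^{N/4}\le e^{-\beta/2}=a/6$. Hence
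$$\mathbb E\big[q(O\mid\theta')\mathbf 1\{\theta'\in\mathcal A(O)\}\big]\le\frac a6\,\mathbb E\int\sum_oq(o\mid x)\,dx\le\frac a6 .$$

If $\theta'_j$ is outside its guessed half, then $|\theta_j-1/2|\le\sqrt{\epsilon_0}$, or $|\hat\theta_j-\theta_j|\ge\sqrt{\epsilon_0}$, or the move crossed $1/2$. Averaged over $j$, these events have probabilities at most $2\sqrt{\epsilon_0}$, $\sqrt{\epsilon_0}$ and $(2/m)\bar p=\tau$. By Markov's inequality, for large $N$,
$$\Pr(\theta'\notin\mathcal A(O))\le12\sqrt{\epsilon_0}+4\tau\le a/3 .$$
Thus $\mathbb E\,q(O\mid\theta')\le a/2$. The laws of $(U,T,\theta)$ and $(U,T,\theta')$ are therefore at total variation distance at least $a/2$.

**Reduction to coordinates.** Given $(U,T)$, both $\theta$ and $\theta'$ have independent coordinates. Their densities are $\pi_j\propto\ell_j$ and
$$\pi_j'(x)=(1-p(x))\pi_j(x)+p(x^-)\pi_j(x^-).$$
Here $p$ is the probability of a move and $x^-$ is the point from which $x$ is reached. Terms involving $x^-\notin[0,1]$ are omitted. It follows that
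$$a^2/4\le\sum_j\mathbb E\int\Big(\sqrt{\pi_j'}-\sqrt{\pi_j}\Big)^2.\tag{7}$$

**Part (a).** The value $\pi_j'(x)$ is $1\pm\tau$ times a convex combination of $\pi_j(x)$ and $\pi_j(x^-)$. So the integrand in (7) is at most
$$2\tau^2\pi_j(x)+4\Big(\sqrt{\pi_j(x^-)}-\sqrt{\pi_j(x)}\Big)^2.$$
For either direction of movement, the last square integrates to $\int_0^{1-1/m}\big(\sqrt{\pi_j(x+1/m)}-\sqrt{\pi_j(x)}\big)^2dx$. The marginal density of $T$ given $U$ is $\prod_i\int\ell_i$, so the expectation of this integral is the $j$th term in (a). Since $2N\tau^2\to0$, part (a) follows.

**Part (b).** We have $|\pi_j'(x)-\pi_j(x)|\le\bar p\max(\pi_j(x),\pi_j(x^-))$. Where $\pi_j(x^-)\le N^{1/4}\pi_j(x)$, the integrand in (7) is at most $(\pi_j'-\pi_j)^2/\pi_j\le\bar p^2N^{1/2}\pi_j(x)$. Elsewhere it is at most $|\pi_j'-\pi_j|\le\bar p\,\pi_j(x^-)$. Integrating the latter bound in the variable $x^-$ gives
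$$a^2/4\le\bar p^2N^{3/2}+\bar p\sum_j\Pr(F_{j,m}).$$
For $m\le N^{1/16}$ the first term is at most $\beta^2N^{-3/8}/4$, which is eventually below $a^2/8$. Substituting $\bar p=\beta m/(2N)$ proves (b). ∎

## Appendix B: Proof of Theorem 1

**The distributions.** We use a version of the construction in [2] with continuously varying bump heights. Let $r=\lceil\alpha\rceil+2$ and let $\mathcal B$ be the tensor-product cardinal B-spline of order $r$. It is nonnegative, is supported on $[0,r]^D$, has integral one, and has $\lceil\alpha\rceil$ continuous derivatives. Its integer translates sum to one. Hence there is $c_0>0$ such that, for every integer $M\ge1$,
$$c_0M^{-\alpha}\sum_{k\in\mathbb Z^D}\xi_k\,\mathcal B(rM\tilde x-k)\in\Sigma(L/2,\alpha)\quad\text{whenever all }|\xi_k|\le1.\tag{8}$$

Take $M$ large, $N=M^D$ and $t=c_0M^{-\alpha}$. Partition $[0,1]^D$ into cubes $Q_1,\dots,Q_N$ of side $1/M$. Let $\varphi_j$ be the translate of $\mathcal B(rM\,\cdot)$ supported on $Q_j$. For $y_0\in[1/4,1/2]$ and $\theta\in[0,1]^N$, let
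$$g_\theta=y_0+t\sum_j\theta_j\varphi_j .$$

Let $\psi(u)=u^{\kappa-1}$ for $u\ge0$ and $\psi(u)=-|u|^{\kappa-1}$ for $u<0$. Fix $c'$ with $c<c'<\min(C,1/2)$, and define
$$\eta_\theta(x)=\frac12+c'\cdot\begin{cases}\psi(x_d-g_\theta(\tilde x)),&|x_d-y_0|\le At,\\ \psi(x_d-y_0),&\text{otherwise.}\end{cases}$$
Outside the band, $(x_d-y_0)/(x_d-g_\theta)$ lies in $[A/(A+1),A/(A-1)]$. So for a large constant $A$ these distributions belong to BF. All label probabilities lie in $[1/2-c',1/2+c']$. The $\chi^2$ divergence between two such label distributions is thus at most a constant times the squared difference of their means.

Only labels in the box $S_j=Q_j\times[y_0-At,y_0+At]$ depend on $\theta_j$. Given $U$, the likelihood of the label sequence therefore factorizes as Lemma 1 requires, even under active sampling. Let $n_j$ be the number of queries in $S_j$.

The function $\psi$ is homogeneous of degree $\kappa-1$, and on bounded sets $|\psi(u)-\psi(v)|\lesssim|u-v|^{\sigma/2}$. So changing $\theta_j$ by $\pm1/m$ changes the law of a label in $S_j$ by a $\chi^2$ divergence of at most
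$$\chi_m=Kt^sm^{-\sigma}.$$

**Applying Lemma 1.** Let $a=(1-\zeta)/2$. Suppose that a $\zeta$-replicable learner has expected excess risk at most $c_1t^\kappa$ throughout BF. Put
$$\hat\theta_j=\frac{r^D}{t}\Big(N\operatorname{vol}\big((Q_j\times[0,1])\setminus\widehat G_n\big)-y_0\Big).$$
Since $\int\varphi_j=r^{-D}/N$,
$$N^{-1}\|\hat\theta-\theta\|_1\le r^Dt^{-1}d_\Delta(\widehat G_n,\operatorname{epi}g_\theta).\tag{9}$$
By (2) and Jensen's inequality, the expectation of (9) is at most $\epsilon_0/2$ if $c_1$ is small enough. So Lemma 1 applies. It remains to show that $n\gtrsim t^{-s}\Phi(N)$.

**The polynomial bound.** By the chain rule, $\mathrm{KL}(P_\theta\|P_{\theta+e_j/m})\le\chi_m\mathbb E_\theta n_j$. Lemma 1(a) gives $n\chi_m\gtrsim1$ with $m\asymp N$. That is, $n\gtrsim t^{-s}N^\sigma$.

**The logarithmic bounds.** Fix $\theta$ and $x=\theta_j\pm1/m$ in $[0,1]$. The ratio $\Lambda=\ell_j(\theta_j)/\ell_j(x)$ has one factor for each query in $S_j$. Under $P_\theta$ each factor has conditional mean at most $1+\chi_m$. Hence $\mathbb E_\theta[\Lambda e^{-\chi_mn_j}]\le1$. With $k_m=(\log N)/(8\chi_m)$, Markov's inequality yields
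$$\Pr(F_{j,m})\le\Pr(n_j>k_m)+2N^{-1/8}.$$
For $m\le N^{1/16}$ we have $N^{7/8}=o(N/m)$ uniformly. So for even $m$ in this range, Lemma 1(b) gives
$$\sum_j\Pr(n_j>k_m)\gtrsim N/m.\tag{10}$$
Taking $m=2$,
$$n\ge\mathbb E\sum_jn_j\gtrsim t^{-s}N\log N.\tag{11}$$

If $\kappa=3/2$, then $\sigma=1$ and $k_m$ is proportional to $m$. Summing over $m=2,4,8,\dots$ up to $N^{1/16}$, we have $\sum_mk_m\mathbf 1\{n_j>k_m\}\le2n_j$. By (10),
$$n\gtrsim\sum_mk_m\frac Nm\asymp t^{-s}N\log^2N.\qquad∎$$

## Appendix C: Proof of Theorem 3

For $0<v\le1$, let $\omega(v)$ equal $v^{2\kappa-1}$, $v^2\log(e/v)$ or $v^2$, according as $\kappa$ is below, equal to or above $3/2$. For every fixed $R$,
$$\int_{-R}^R(\psi(u+v)-\psi(u))^2du\lesssim\omega(v).\tag{12}$$
Indeed, the integrand is $O(v^{2\kappa-2})$ for $|u|\le2v$ and $O(v^2|u|^{2\kappa-4})$ elsewhere. This is the usual estimate for a cusp [16].

### A. Fixed Designs

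Use the distributions of Appendix B, and again suppose that the risk is at most $c_1t^\kappa$. There are of order $1/t$ choices of $y_0$ with disjoint bands. The design does not depend on the distribution, so one of these choices gives $\mathbb E\sum_jn_j\lesssim nt$. For $\kappa=1$, (11) now yields $n\gtrsim t^{-1}N\log N$.

For general $\kappa$, take $x\in S_j$ with $w=\varphi_j(\tilde x)\in(0,1]$. A change of variable and (12) give
$$\int_0^{1-1/m}\big(\eta_{\theta+e_j/m}(x)-\eta_\theta(x)\big)^2d\theta_j\lesssim t^sw^{-1}\omega(w/m)\le t^s\omega(1/m),$$
because $\omega(v)/v$ is nondecreasing. If $w=0$ the left side vanishes.

The design is independent of $\theta$. By the chain rule, the sum in Lemma 1(a) is therefore at most $Knt^{s+1}\omega(1/m)$, with $m\asymp N$. Hence
$$n\gtrsim t^{-(2\kappa-1)}/\omega(1/N).$$
This proves all the claims for fixed designs. By (3), it also proves those for i.i.d. designs with $\kappa\ge3/2$.

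### B. I.i.d. Designs with $\kappa<3/2$

Keep $M,N,t,g_\theta$ and $a$, with $y_0=1/2$. Let $J=\lfloor(c_2N)^{1/(D+2\alpha)}\rfloor$ for a small constant $c_2$, and put
$$h=tJ^{-\alpha}\asymp t^{(2+2\rho)/(2+\rho)}.$$
We must show that a $\zeta$-replicable learner with risk at most $c_1t^\kappa$ needs $n\gtrsim h^{-(2\kappa+\rho-1)}$.

Let $\mathcal B_k=\mathcal B(rMJ\,\cdot-k)$. Let $\mathcal K_j$ index the $\mathcal B_k$ supported in $Q_j$, so that $|\mathcal K_j|\le(rJ)^D$. The refinement equation for B-splines gives
$$\varphi_j=\sum_{k\in\mathcal K_j}w_k\mathcal B_k,\qquad 0\le w_k\le1.$$
In one dimension the $w_k$ are the coefficients of $J^{1-r}(1+z+\dots+z^{J-1})^r$, and in general they are products of these.

For $\xi$ with coordinates in $[-1,1]$, indexed by $\bigcup_j\mathcal K_j$, let
$$g_{\theta,\xi}=g_\theta+h\sum_k\xi_k\mathcal B_k,\qquad\eta_{\theta,\xi}(x)=\tfrac12+c'\psi(x_d-g_{\theta,\xi}(\tilde x)).$$
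By (8), these distributions belong to BF. Draw the $\xi_k$ independently with density $\cos^2(\pi x/2)$ on $[-1,1]$. The square root of this density has a derivative of squared $L_2$ norm $\pi^2/4$. So two translates of the density at distance $v$ satisfy
$$H^2\le\pi^2v^2/4.\tag{13}$$

The next lemma says that a small sample predicts every function of $\xi$ poorly. Its proof uses the comparison with erasure channels of Polyanskiy and Wu [17].

**Lemma 2.** *Fix $\theta$ and let $S$ be an i.i.d. sample of size $n$ under $\eta_{\theta,\xi}$. For every bounded $f=f(\xi)$,*
$$\operatorname{Var}(\mathbb E[f\mid S])\le\varepsilon\operatorname{Var}f,\qquad\varepsilon=r^D\big(\exp(Knh^{2\kappa+\rho-1})-1\big).$$

*Proof.* Assume $\mathbb Ef=0$. Partition $[0,1]^D$ into cubes $\Gamma$ of side $1/(rMJ)$, whose volume is of order $h^\rho$. Condition on the cube above which each sample point falls. This assignment is independent of $\xi$.

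Let $S_\Gamma$ be the subsample above $\Gamma$ and $n_\Gamma$ its size. Given $\xi$, the subsamples are independent. The law of $S_\Gamma$ depends only on $\xi_\Gamma$, the coefficients of the splines that do not vanish identically on $\Gamma$. Each coefficient occurs in $r^D$ of the vectors $\xi_\Gamma$.

Two values of $\xi$ give boundaries within $2h$ of each other. By (12), the $\chi^2$ divergence between the corresponding laws of $S_\Gamma$ is at most $(1+Kh^{2\kappa-1})^{n_\Gamma}-1$. Let $\epsilon_\Gamma$ be the minimum of this number and $1$.

Let $\Omega$ be any observation that is independent of $S_\Gamma$ given $\xi$, and put $\bar f=\mathbb E[f\mid\Omega,\xi_\Gamma]$. Then $\mathbb E[f\mid\Omega,S_\Gamma]=\mathbb E[\bar f\mid\Omega,S_\Gamma]$. Work conditionally on $\Omega$. Write $p_\xi$ for the density of $S_\Gamma$ and $p_*$ for its average over $\xi$. Then
$$\mathbb E[\bar f\mid S_\Gamma]-\mathbb E\bar f=\mathbb E_\xi\Big[(\bar f-\mathbb E\bar f)\Big(\frac{p_\xi(S_\Gamma)}{p_*(S_\Gamma)}-1\Big)\Big].$$
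By the Cauchy–Schwarz inequality, the left side has variance at most $\operatorname{Var}\bar f\cdot\mathbb E_\xi\chi^2(p_\xi\|p_*)$. Its variance is also at most $\operatorname{Var}\bar f$. By convexity of $\chi^2$, it is thus at most $\epsilon_\Gamma\operatorname{Var}\bar f$. Averaging over $\Omega$ gives
$$\|\mathbb E[f\mid\Omega,S_\Gamma]\|_2^2\le(1-\epsilon_\Gamma)\|\mathbb E[f\mid\Omega]\|_2^2+\epsilon_\Gamma\|\mathbb E[f\mid\Omega,\xi_\Gamma]\|_2^2 .$$

So the norm of the conditional mean does not decrease if $S_\Gamma$ is replaced by an observation that reveals $\xi_\Gamma$ with probability $\epsilon_\Gamma$ and nothing otherwise. Make this replacement for each cube in turn, and average over the assignment. We then observe the coordinates of $\xi$ in a random set $\mathcal I$ that is independent of $\xi$. Since $n_\Gamma$ is binomial, $\Pr(k\in\mathcal I)\le r^D\,\mathbb E\epsilon_\Gamma\le\varepsilon$ for every $k$.

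Let $f=\sum_{E\ne\emptyset}f_E$ be the orthogonal Hoeffding decomposition of $f$. Conditioning on the coordinates in $\mathcal I$ retains exactly the terms with $E\subseteq\mathcal I$. Hence
$$\|\mathbb E[f\mid S]\|_2^2\le\sum_{E\ne\emptyset}\Pr(E\subseteq\mathcal I)\|f_E\|_2^2\le\varepsilon\|f\|_2^2.\qquad∎$$

Suppose now that $nh^{2\kappa+\rho-1}$ is so small that $\varepsilon\le a$. We derive a contradiction.

Fix $\theta$ and $U$, and let $f_o(\xi)$ be the probability that the learner returns $o$. By Lemma 2,
$$\operatorname{Var}f_o=\operatorname{Cov}\big(\mathbb E[f_o\mid S],\mathbf 1\{\widehat G_n=o\}\big)\le\sqrt{\varepsilon\operatorname{Var}f_o\cdot\mathbb Ef_o}.$$
So $\operatorname{Var}f_o\le\varepsilon\,\mathbb Ef_o$, and therefore
$$\sum_o(\mathbb Ef_o)^2\ge\sum_o\mathbb Ef_o^2-\varepsilon.$$
Averaging over $U$, we find that two runs agree with probability at least $1-\zeta-\varepsilon\ge a$ even when they use *independent* draws of $\xi$.

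Consider the experiment with data $T=(Z,S)$, where $Z_k=\xi_k+J^\alpha w_k\theta_j$ for $k\in\mathcal K_j$. Since $g_{\theta,\xi}=1/2+h\sum_kZ_k\mathcal B_k$, the law of $S$ given $Z$ does not depend on $\theta$. So the likelihood factorizes over $j$.

We have just verified condition (i) of Lemma 1 for this experiment. Condition (ii) follows from (9), because $\|g_{\theta,\xi}-g_\theta\|_\infty\le h=o(t)$. However, by (13) the sum in Lemma 1(a) is at most
$$N(rJ)^D\,\frac{\pi^2J^{2\alpha}}{4m^2}\le K\frac{J^{D+2\alpha}}N\le Kc_2,$$
with $K$ independent of $c_2$. For small $c_2$ this contradicts the lemma. ∎

## Appendix D: Proof of Theorem 4

### A. I.i.d. Designs

Let $M,J,B$ be positive integers, and put $N=M^D$, $t=M^{-\alpha}$ and $h=(MJ)^{-\alpha}$. Partition $[0,1]^D$ into $N$ coarse cubes of side $1/M$, and each of these into $J^D$ fine cubes. Below, polynomials have degree at most $\lceil\alpha\rceil-1$.

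**Local estimates.** Rescale a fine cube to the unit cube. Rounding the coefficients of a Taylor polynomial of $g^*$ to $h\mathbb Z$ gives a polynomial $p^*$ with $\|p^*-g^*\|_\infty\le K_1h$, for a known constant $K_1$. Let $\mathcal F$ be the finite set of polynomials with coefficients in $h\mathbb Z$ and values in $[-K_1h,1+K_1h]$. It contains $p^*$. Let $\hat p$ minimize over $\mathcal F$ the number of errors of $\operatorname{epi}p$ on $k_0=\lceil h^{1-2\kappa}\rceil$ i.i.d. examples above the cube.

Let the coefficients of $p\in\mathcal F$ differ from those of $p^*$ by $hz$, where $z$ is an integer vector. Clipping $p$ to $[0,1]$ changes it by at most $K_1h$. By equivalence of norms on polynomials, once $|z|$ exceeds a constant, the rescaled distances $d_\Delta$ from $\operatorname{epi}p$ to both $\operatorname{epi}g^*$ and $\operatorname{epi}p^*$ are of order $h|z|$.

By (2), for $|z|$ above a larger constant, the difference between the losses of $p$ and $p^*$ has mean $\gtrsim(h|z|)^\kappa$. It takes values in $\{-1,0,1\}$ and has second moment $\lesssim h|z|$. Bernstein's inequality gives
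$$\Pr(\hat p=p)\le\exp(-|z|^{2\kappa-1}/K).$$
Summing over $z$, we obtain for every fixed $q\ge1$
$$\mathbb E\|\hat p-g^*\|_\infty^q\lesssim h^q.\tag{14}$$

**Averaging.** Split the first $Bk_0$ examples above each fine cube into $B$ batches. Let $\bar g$ be the average of the $B$ resulting estimates on that cube. In an infinite i.i.d. sequence, all these batches are independent. By a Chernoff bound, they occur among the first
$$n=2Bk_0(MJ)^D\asymp Bh^{-(2\kappa+\rho-1)}$$
examples, except with probability at most $(MJ)^De^{-k_0/4}=o(t^\kappa)$. On that exceptional event the learner returns $\emptyset$. It is thus enough to analyze the infinite sequence.

On each coarse cube, take a rescaled copy of a fixed orthonormal polynomial basis for the uniform probability measure. Let $b$ and $b^*$ be the vectors of the $O(N)$ coefficients of $\bar g$ and $g^*$ in these bases. Each $b_i-b_i^*$ is an average of $BJ^D$ independent variables whose $q$th absolute moments are $O(h^q)$, by (14). So $\mathbb E|b_i-b_i^*|^\kappa\lesssim t^\kappa$. If $b'$ comes from an independent run, it has the same mean as $b$, and
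$$\mathbb E\|b-b'\|_2^2\lesssim\frac{Nh^2}{BJ^D}=t^2\frac N{BJ^{D+2\alpha}}.\tag{15}$$

**Rounding.** We use correlated sampling, as in [7], [18]. Consider the density
$$f_b(y)=\prod_it^{-1}\cos^2\Big(\frac{\pi(y_i-b_i)}{2t}\Big)\mathbf 1\{|y_i-b_i|\le t\}.$$
The vector $b$ is bounded, so the regions under the graphs of all these densities lie in one box. The seed supplies an i.i.d. uniform sequence of points $(y,v)$ in that box. Let $\hat b$ be the $y$-component of the first point with $v<f_b(y)$. The learner returns the epigraph of the piecewise polynomial with coefficients $\hat b$.

Two runs agree if the first point that lies under either graph lies under both. Given $b$ and $b'$, they therefore disagree with probability at most
$$2\,\mathrm{TV}(f_b,f_{b'})\le\pi\|b-b'\|_2/t,$$
by (13). By (15), the learner is $\zeta$-replicable for large $M$ as soon as $BJ^{D+2\alpha}\ge KN$.

Moreover $|\hat b_i-b_i|\le t$, and the piecewise polynomial with coefficients $b^*$ is uniformly within $O(t)$ of $g^*$. By (2), the expected excess risk is $O(t^\kappa)$.

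For $\kappa<3/2$, take $B=1$ and $J\asymp N^{1/(D+2\alpha)}$. Then $h\asymp t^{(2+2\rho)/(2+\rho)}$ and $n\asymp h^{-(2\kappa+\rho-1)}$. For $\kappa\ge3/2$, take $J=1$ and $B\asymp N$. Then $n\asymp t^{-(2\kappa+2\rho-1)}$. In both cases $t^\kappa\asymp r_n^{\rm iid}$.

### B. Fixed Designs

For $\kappa\ge3/2$ the claim follows from (3), so let $\kappa<3/2$. Use the $N\asymp t^{-\rho}$ lines of (6), each with a random grid $4t(\nu+\mathbb Z)$ drawn from the seed. Take a majority vote of $k$ labels at every grid point in $[0,1]$. Points below $0$ vote $0$, and points above $1$ vote $1$. Let $\hat y_j$ be the lowest point on line $j$ that votes $1$, and interpolate these values.

A vote at distance $u$ from the boundary differs from the Bayes label with probability at most $\exp(-2kc^2u^s)$. For $\kappa>1$, the expected number of wrong votes on one line is therefore at most
$$\frac1{4t}\int_{\mathbb R}\exp(-2kc^2|u|^s)\,du\lesssim(kt^s)^{-1/s}.$$
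Take $k=\lceil Kt^{-s}N^s\rceil$ if $\kappa>1$ and $k=\lceil K\log N\rceil$ if $\kappa=1$, with $K$ large. In both cases all votes are correct with probability at least $1-\zeta/2$. On that event the output depends only on the distribution and the seed, so the learner is $\zeta$-replicable.

By a union bound, all votes at distance at least $t$ from the boundary are correct, except with probability $O(t^\kappa)$. In that case every $\hat y_j$ is within $5t$ of the boundary. By (2) and (6), the expected excess risk is $O(t^\kappa)$. The design uses $n\asymp Nk/t$ labels, which gives $t^\kappa\asymp r_n^{\rm fix}$. ∎
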